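# Provable limits of low rank value representation in multi-task offline learning: a strategy based on cross-fitted Bellman tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline learning of $M$ linear MDPs in dimension $d$ from independent transitions. At each stage, the action-value functions of all policies in all tasks lie in one unknown $k$-dimensional subspace, but the rewards and dynamics need not. Guarantees in this setting bound the joint suboptimality by a *radius* $\alpha$ times a coverage term. Solving the tasks separately gives $\alpha^2\approx Md$, while counting parameters suggests $\alpha^2\approx Mk+kd$. We determine the optimal radius up to logarithmic and horizon factors. For features and value parameters of norm at most one, it is $\alpha^2\approx Mk+kd+M\sqrt d$. If feature norms may reach $\sqrt d$, values stay bounded and no sample has high leverage, then $\alpha^2$ is the geometric mean of $Md$ and $Mk+kd$. The lower bounds use horizon two and exponentially many actions, and a polynomial dependence on $d$ remains even when the subspace is known. The upper bounds hold for every horizon and every comparator policy. They are attained by an actor-critic method that is not computationally efficient.

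## 1 Introduction

When related decision problems must be solved from logged data, a shared representation is expected to replace the feature dimension $d$ by a much smaller intrinsic dimension $k$. In regression the accounting is simple: $M$ tasks pay $kd$ once for the subspace and $k$ each for their coefficients. In reinforcement learning (RL) one must also say *what* is shared, since tasks can have similar values and very different rewards and dynamics.

Hu et al. [2021] obtained the complexity $Mk+kd$ in online RL by assuming that the joint low rank class is closed under Bellman updates. Ishfaq et al. [2024] studied offline tasks whose transitions share a representation, and Guo and Moothedath [2026] studied low rank rewards. Shi and Wu [2022] proposed a different offline model. Each task is a linear MDP in dimension $d$, and only the true action-value functions are required to share a subspace. They state a suboptimality bound with radius $\tilde O(\sqrt{Mk+kd})$. For comparison, running the method of Zanette et al. [2021] on each task gives $\tilde O(\sqrt{Md})$.

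In this model a Bellman update of an *incorrect* low rank guess can have full rank. We therefore ask how much shared values are worth when the dynamics are not shared. Realizability alone is known to be insufficient for offline RL [Wang et al., 2021, Foster et al., 2022], while ambient linearity supports a $\sqrt d$ factor per task [Zanette et al., 2021, Xiong et al., 2023]. These results do not determine what the two properties give together.

We show that, for features of norm at most one, the learned policies can satisfy

$$
\sum_{m=1}^M \big(V_m^{\pi_m}-V_m^{\hat\pi_m}\big)\le \tilde O\Big(\sqrt{Mk+Hkd+M\sqrt d}\Big)\sum_{h=1}^H\sqrt{\sum_{m=1}^M\big(\mathbb E_{\pi_m}\|\phi(s_h,a_h)\|_{\Sigma_{h,m}^{-1}}\big)^2}
$$

for all comparators at once (Theorem 1). All three terms in the radius are necessary at horizon $H=2$ when large action sets are allowed (Theorem 2). The factor per task can thus be reduced from $d^{1/2}$ to $d^{1/4}$, but no further, however many tasks there are. In particular, no algorithm attains the radius $\tilde O(\sqrt{Mk+kd})$ in this model. We also determine the radius for features of norm up to $\sqrt d$, under a leverage condition.

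The new term has the following source. Outside the shared subspace, the reward and the expected next value must cancel. This cancellation may be the only evidence about the value of a state missing from the data. If the evidence is spread over $d$ directions, its squared signal strength must reach $\sqrt d$ before it can be detected. The same threshold governs inference with many weak instruments [Mikusheva and Sun, 2022]. Our lower bound turns it into a loss against a well covered optimal policy. From Foster et al. [2022] we borrow the use of logged but unreachable states to hide structure, and a chi-square analysis of the resulting mixture.

## 2 Background and formulation

### 2.1 Tasks and data

There are $M$ MDPs with horizon $H$, a common state space and a common finite action set. Task $m$ has mean rewards $r_{h,m}$, transitions $\mathbb P_{h,m}$ and a known starting state $s_{1,m}$. We write $Q^\pi_{h,m}$ for the action-value function of $\pi$ and $V_m^\pi$ for its value from $s_{1,m}$. A mixture policy draws one policy at the start of an episode.

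**Assumption 1** (Independent transitions). *Each data set $\mathcal D_{h,m}=\{(s_i,a_i,r_i,s_i^+)\}$ has at most $n$ samples. Given all logged pairs $(s_i,a_i)$, the outcomes $(r_i,s_i^+)$ follow the law of their stage and task, and are independent across samples, stages and tasks. The reward noise is 1-sub-Gaussian.*

This includes the sampling model of Shi and Wu [2022], in which all pairs are drawn independently from one distribution $p$.

### 2.2 Linear tasks with shared values

A known feature map satisfies $\phi(s,a)\in\mathbb R^d$ and $\|\phi(s,a)\|_2\le F$, where $F\ge1$.

**Assumption 2** (Linear MDP). *For all $h,m$, we have $r_{h,m}=\langle\phi,w_{h,m}\rangle$ and $\mathbb P_{h,m}(\cdot\mid s,a)=\langle\phi(s,a),\psi_{h,m}(\cdot)\rangle$. Moreover $\|w_{h,m}\|_2\le4$, and $\|\int V\,d\psi_{h,m}\|_2\le4\|V\|_\infty$ for all bounded $V$.*

**Assumption 3** (Shared values). *There are matrices $B_h\in\mathbb R^{d\times k}$ with orthonormal columns such that, for all $h,m,\pi$, we have $|Q^\pi_{h,m}|\le1$ and $Q^\pi_{h,m}=\langle\phi,B_h\omega\rangle$ for some $\|\omega\|_2\le1$.*

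Neither $w_{h,m}$ nor $\psi_{h,m}$ has to lie in the range of $B_h$. The case $F=1$ is the scaling of Zanette et al. [2021]. After rescaling the features, $F=\sqrt d$ corresponds to that of Jin et al. [2020], up to horizon factors.

Write $\phi_i=\phi(s_i,a_i)$ and $\Sigma_{h,m}=I+\sum_{i\in\mathcal D_{h,m}}\phi_i\phi_i^\top$. For comparators $\boldsymbol\pi=(\pi_m)$ and learned policies $(\hat\pi_m)$, define

$$
\mathrm{Gap}(\boldsymbol\pi)=\sum_m\big(V_m^{\pi_m}-V_m^{\hat\pi_m}\big),\qquad
U(\boldsymbol\pi)=\sum_h\Big(\sum_m\big(\mathbb E_{\pi_m}\|\phi(s_h,a_h)\|_{\Sigma_{h,m}^{-1}}\big)^2\Big)^{1/2}.
$$

We seek the smallest $\alpha$ for which $\mathrm{Gap}\le\alpha U$ can be guaranteed. Throughout, $c$ and $C$ are positive numerical constants, $\delta\in(0,1)$ is the failure probability, and

$$
\lambda=8\log(2d),\qquad \iota=\log(4FdMHn/\delta),\qquad \kappa=k+Hkd/M .
$$

We treat two regimes, each with its own function $f$.

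* **Regime (a).** Here $F=1$, the logged pairs are arbitrary, and $f(x)=x+\sqrt d$.
* **Regime (b).** Here $F$ is arbitrary, every logged pair satisfies the leverage condition $\|\phi_i\|^2_{\Sigma_{h,m}^{-1}}\le1/\lambda$, and $f(x)=x+\sqrt{dx}$.

In both regimes $f$ is increasing and concave, and $f(tx)\le tf(x)$ for $t\ge1$.

## 3 Cross-fitted actor critic algorithm

We first discretize. Let $\eta=1/(4\sqrt{nF^2+1})$. Take an $\eta/(2F)$-net of the $d\times k$ matrices with orthonormal columns, in operator norm, and let $\mathcal B$ be its $H$-fold product. Let $\mathcal W$ be an $\eta/(2F)$-net of the unit ball in $\mathbb R^k$. By the volume bound we may take

$$
\log|\mathcal B|\le CHkd\,\iota\le CM\kappa\iota,\qquad \log|\mathcal W|\le Ck\iota .
$$

For a representation $b=(b_1,\dots,b_H)\in\mathcal B$, the candidate parameters are

$$
\mathcal N_h(b)=\{b_h\omega:\ \omega\in\mathcal W,\ \sup\nolimits_{s,a}|\langle\phi(s,a),b_h\omega\rangle|\le2\},\qquad \mathcal N_{H+1}(b)=\{0\}.
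$$

### 3.1 Pessimistic Critic: testing Bellman residuals

A low rank regression of the Bellman targets would be misspecified. The critic instead tests each low rank candidate in all $d$ directions.

Fix $h,m$ and put $\Lambda=\lambda I+\sum_i\phi_i\phi_i^\top$. Using only the logged pairs, split the sample into $I^+$ and $I^-$ so that

$$
\Lambda^\pm:=\lambda I+2\sum_{i\in I^\pm}\phi_i\phi_i^\top\succeq\Lambda/2. \tag{1}
$$

Appendix A shows that such a split exists. For parameters $\theta,\theta'$ and a deterministic next-stage policy $\pi$, define

$$
\hat\Delta^\pm=2(\Lambda^\pm)^{-1}\sum_{i\in I^\pm}\phi_i\Big[\langle\phi_i,\theta\rangle-r_i-\langle\phi(s_i^+,\pi(s_i^+)),\theta'\rangle\Big],\qquad
Z_{h,m}(\theta,\theta';\pi)=\langle\hat\Delta^+,\Lambda\hat\Delta^-\rangle .
$$

Squaring one residual estimate would add a bias of order $d$. Multiplying two independent estimates leaves a fluctuation of order $\sqrt d$. This is the principle behind double sampling [Baird, 1995] and split-sample instrumental variables [Angrist and Krueger, 1995].

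The critic combines Bellman-consistent candidate sets [Xie et al., 2021] with backward pessimism [Jin et al., 2021]. It should not guard against every representation, because a few will pass the tests of any one task by chance. It therefore takes the worst average over a Kullback–Leibler (KL) ball, which is an entropic value-at-risk [Ahmadi-Javid, 2012].

> **Algorithm 1: Pessimistic critic**
>
> **Input:** task $m$, distribution $\mu$ on $\mathcal B$, level $\ell$.
>
> Set $\mathcal C_{H+1}(b)=\{0\}$ and $t_0=C_1\iota^2\sqrt d$, with $C_1$ a large constant. For $h=H,\dots,1$:
>
> 1. $\mathcal C_h(b)=\{\theta\in\mathcal N_h(b): Z_{h,m}(\theta,\theta';\pi^\ell_{h+1})\le t_0\text{ for some }\theta'\in\mathcal C_{h+1}(b)\}$.
> 2. $Q_h^b(s,a)=\min_{\theta\in\mathcal C_h(b)}\langle\phi(s,a),\theta\rangle$, where $\min\emptyset=+\infty$.
> 3. $\underline Q_h(s,a)=\min\{\mathbb E_{b\sim\nu}Q_h^b(s,a):\mathrm{KL}(\nu\|\mu)\le\ell\}$.
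> 4. Let $\pi_h^\ell$ be greedy for $\underline Q_h$, with a fixed rule for ties.
>
> **Output:** the policy $\pi^\ell$ and the scores $J_\ell(b)=Q_1^b(s_{1,m},\pi_1^\ell(s_{1,m}))$.

### 3.2 The Actor: mirror descent across tasks

A softmax actor adds up critic parameters from different subspaces, so its policies need not remain low rank. We avoid covering a policy class altogether. The exponential update acts on representations and moves through the tasks in order, as in lifelong learning [Alquier et al., 2017]. Consequently, the next-stage policy used in a test never depends on the outcomes being tested.

We use the temperatures

$$
\mathcal T=\Big\{\frac{\kappa}{2^j\eta\sqrt{f(\kappa)}}:\ 0\le j\le\lceil\log_2(HF/\eta)\rceil\Big\}.
$$

The levels $\mathcal L=\{1,2,4,\dots\}$ stop at the first power of two exceeding $\log|\mathcal B|+4M\max\mathcal T$. Both sets have $O(\iota)$ elements.

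> **Algorithm 2: Actor**
>
> For each $\tau\in\mathcal T$, let $\mu_1$ be uniform on $\mathcal B$. For $m=1,\dots,M$:
>
> 1. Run the critic on $(m,\mu_m,\ell)$ for every $\ell\in\mathcal L$. Let $G_m$ consist of those $b$ in the support of $\mu_m$ whose scores are all finite.
> 2. Choose a distribution $q$ on $\mathcal L$ minimizing $Y_m=\sum_{b\in G_m}\mu_m(b)e^{-\tau\bar J_m(b)}$, where $\bar J_m=\sum_\ell q_\ell J_\ell$.
> 3. Let $\hat\pi_m$ be the $q$-mixture of the policies $\pi^\ell$.
> 4. Set $\mu_{m+1}(b)=\mathbf 1\{b\in G_m\}\,\mu_m(b)e^{-\tau\bar J_m(b)}/Y_m$.
>
> Give this run the certificate $\Gamma_\tau=-(\log|\mathcal B|+\sum_m\log Y_m)/\tau$. If some $G_m$ is empty, stop the run, use arbitrary policies and set $\Gamma_\tau=-\infty$.
>
> **Output:** the policies of the run with the largest certificate.

## 4 Main results

The squared radius has two parts. The term $M\kappa$ counts parameters. The remaining term pays for testing a Bellman equation whose residual can point in any direction.

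**Theorem 1** (Gap guarantee for shared values). *Under Assumptions 1–3, with probability at least $1-\delta$ given the logged pairs, Algorithm 2 satisfies, for all $\boldsymbol\pi$ simultaneously,*

$$
\mathrm{Gap}(\boldsymbol\pi)\le C\iota\,U(\boldsymbol\pi)\cdot
\begin{cases}
\sqrt{M\kappa+M\sqrt d}&\text{in regime (a)},\\[2pt]
\sqrt{M\kappa+M\sqrt{d\kappa}}&\text{in regime (b)}.
\end{cases}
$$

*If the matrices $B_h$ are known, the same holds with $\mathcal B=\{(B_1,\dots,B_H)\}$ and $\kappa=k$.*

**Theorem 2** (Matching lower bound). *Let $H=2$, $d\ge8$, $1\le k\le\min(d,M)$ and $n\ge Cd^2\log(2M)$. Consider either of the cases*

$$
\text{(a)}\ \ F=1,\ \ \alpha^2=Mk+kd+M\sqrt d;\qquad\qquad
\text{(b)}\ \ F=\sqrt d,\ \ \alpha^2=\sqrt{Md\,(Mk+kd)}.
$$

*There are finite state and action sets, a feature map and a distribution $p$ with the following property. Let each $\mathcal D_{h,m}$ contain $n$ pairs drawn independently from $p$. For every learner, there are tasks satisfying Assumptions 1–3 and optimal policies $\boldsymbol\pi^\star$ such that, with probability at least $1/7$, the leverage condition holds and*

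$$
\mathrm{Gap}(\boldsymbol\pi^\star)\ge c\,\alpha\,U(\boldsymbol\pi^\star).
$$

*If the learner is given the matrices $B_h$, this remains true for all $M\ge1$ and $k\le d$, with $\alpha^2=M(k+\sqrt d)$ in case (a) and $\alpha^2=M\sqrt{dk}$ in case (b).*

The proofs are in Appendices A and B. For $H=2$ and $k\le\min(d,M)$ we have $\kappa\le3d$, so the theorems match up to the factor $\iota$ in both regimes.

**Remark (the size of the benefit).** For constant horizon, $k\ll d$ and $k\ll M$, Theorem 1 improves on the single-task radius $\sqrt{Md}$. In regime (a), the radius per task stops improving once $M\ge k\sqrt d$. In regime (b), the factor per task is $(d\kappa)^{1/4}$, the geometric mean of $\sqrt d$ and $\sqrt\kappa$.

**Remark (the bound of Shi and Wu).** For $k=1$ and $M\ge d$, Theorem 1 of Shi and Wu [2022] states the radius $\tilde O(\sqrt M)$, plus an optimization error that vanishes with more iterations. Theorem 2 requires $\sqrt M\,d^{1/4}$. The hard family satisfies their sampling, closedness and low rank assumptions (Appendix B.4). What it lacks is the closure of the *joint low rank class* assumed by Hu et al. [2021]: the Bellman update of zero is the reward, whose direction is chosen separately in each task.

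## 5 Conclusion and Discussion

Shared values give a polynomial improvement in multi-task offline RL, but a smaller one than parameter counting predicts. The cost of finding the subspace is divided among the tasks. The cost of testing it against task-specific dynamics remains even when the subspace is known.

Several questions are left open. Our algorithm enumerates an exponentially large net, and we do not know whether its radius is attainable in polynomial time. We have not determined whether the factor $H$ in $Hkd$ is necessary, nor the sharp dependence on $F$ between $1$ and $\sqrt d$. Finally, the hard instances have exponentially many actions and use transitions that do not form trajectories. Small action sets or trajectory data may allow better rates.

## References

A. Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications*, 2012.

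P. Alquier, T. T. Mai, and M. Pontil. Regret bounds for lifelong learning. *AISTATS*, 2017.

J. Angrist and A. Krueger. Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics*, 1995.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

Y. Guo and S. Moothedath. Provable multi-task reinforcement learning: A representation learning framework with low rank rewards. arXiv:2604.03891, 2026.

D. Hsu, S. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 2012.

J. Hu, X. Chen, C. Jin, L. Li, and L. Wang. Near-optimal representation learning for linear bandits and linear RL. *ICML*, 2021.

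H. Ishfaq et al. Offline multitask representation learning for reinforcement learning. arXiv:2403.11574, 2024.

C. Jin, P. Netrapalli, R. Ge, S. Kakade, and M. Jordan. A short note on concentration inequalities for random vectors with subGaussian norm. arXiv:1902.03736, 2019.

C. Jin, Z. Yang, Z. Wang, and M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

Y. Jin, Z. Yang, and Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.

A. Mikusheva and L. Sun. Inference with many weak instruments. *Review of Economic Studies*, 2022.

L. Shi and T. Wu. Provable benefits of low rank representation in multi-task offline learning: a strategy based on convex optimization. Manuscript, 2022.

J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

R. Wang, D. P. Foster, and S. Kakade. What are the statistical limits of offline RL with linear function approximation? *ICLR*, 2021.

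T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.

W. Xiong, H. Zhong, C. Shi, C. Shen, L. Wang, and T. Zhang. Nearly minimax optimal offline reinforcement learning with linear function approximation: Single-agent MDP and Markov game. *ICLR*, 2023.

A. Zanette, M. Wainwright, and E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*, 2021.

## Appendix A: Proof of Theorem 1

Condition on the logged pairs. Put $\delta'=\delta/(3MH|\mathcal L||\mathcal T|)$, so that $\log(1/\delta')\le C\iota$. We use four standard facts.

* **(F1)** For symmetric $d\times d$ matrices $A_i$ and independent uniform signs $\epsilon_i$, we have $\mathbb E\|\sum\epsilon_iA_i\|\le(2\log(2d)\|\sum A_i^2\|)^{1/2}$ [Tropp, 2015, Theorem 4.1.1].
* **(F2)** Let $X_i\in\mathbb R^N$ be independent and centered, with $\Pr(\|X_i\|\ge t)\le2e^{-t^2/(2\sigma_i^2)}$. Then $\|\sum X_i\|^2\le C\log(2N/\delta)\sum\sigma_i^2$ with probability at least $1-\delta$ [Jin et al., 2019, Corollary 7].
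* **(F3)** If every unit projection of a centered vector $\xi\in\mathbb R^d$ is $\sigma$-sub-Gaussian, then $\|\xi\|^2\le C\sigma^2(d+x)$ with probability at least $1-e^{-x}$ [Hsu et al., 2012].
* **(F4)** The Gibbs formula states that $\log\sum_{b\in G}\mu(b)e^{X(b)}=\max_\nu\{\mathbb E_\nu X-\mathrm{KL}(\nu\|\mu)\}$, where $\nu$ ranges over distributions on $G$.

**Existence of the split.** In both regimes $\|\phi_i\|^2_{\Lambda^{-1}}\le1/\lambda$. Thus $A_i=\Lambda^{-1/2}\phi_i\phi_i^\top\Lambda^{-1/2}$ satisfies $\sum A_i^2\preceq I/\lambda$. By (F1), some signs give $\|\sum\epsilon_iA_i\|\le1/2$. Splitting by these signs gives $\Lambda^\pm=\Lambda\pm\sum\epsilon_i\phi_i\phi_i^\top$, which proves (1).

### A.1 The test statistic

Fix $h,m$ and a next-stage policy $\pi$. For candidate parameters $\theta,\theta'$, the true residual is

$$
\Delta=\theta-w_{h,m}-\int\langle\phi(s,\pi(s)),\theta'\rangle\,d\psi_{h,m}(s).
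$$

Assumption 2 gives $\|\Delta\|_2\le1+4+8=13$.

**Lemma 1.** *Suppose that $\pi$ does not depend on the outcomes in $\mathcal D_{h,m}$. There is an event $\mathcal E$ of probability at least $1-\delta'$ with the following property. For each fixed candidate pair and each $x\ge1$, the probability that $\mathcal E$ holds and*

$$
\big|Z_{h,m}(\theta,\theta';\pi)-\|\Delta\|_\Lambda^2\big|\le\tfrac12\|\Delta\|_\Lambda^2+C_0\iota f(x) \tag{2}
$$

*fails is at most $7e^{-x}$. Here $C_0$ is a numerical constant.*

*Proof.* The bracket in the definition of $\hat\Delta^\pm$ equals $\langle\phi_i,\Delta\rangle-\zeta_i$, where the $\zeta_i$ are independent, centered and 3-sub-Gaussian. Set

$$
v=\Lambda^{1/2}\Delta,\qquad A^\pm=\Lambda^{1/2}(\Lambda^\pm)^{-1}\Lambda^{1/2}\preceq2I,\qquad y_i=2\Lambda^{1/2}(\Lambda^\pm)^{-1}\phi_i\quad(i\in I^\pm).
$$

Then

$$
\Lambda^{1/2}\hat\Delta^\pm=v-\varrho^\pm-\xi^\pm,\qquad \varrho^\pm=\lambda A^\pm\Lambda^{-1/2}\Delta,\qquad \xi^\pm=\sum_{i\in I^\pm}y_i\zeta_i .
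$$

We have $\|\varrho^\pm\|\le26\sqrt\lambda$ and $\sum_{I^\pm}y_iy_i^\top\preceq2A^\pm\preceq4I$. Hence $\xi^+$ and $\xi^-$ are independent, with 6-sub-Gaussian unit projections. Expanding the inner product gives

$$
Z-\|v\|^2-\langle\xi^+,\xi^-\rangle=-\langle v,\varrho^++\varrho^-\rangle+\langle\varrho^+,\varrho^-\rangle-\langle v-\varrho^+,\xi^-\rangle-\langle v-\varrho^-,\xi^+\rangle .
$$

Except with probability $4e^{-x}$, the last two terms have absolute value at most $C(\|v\|+\sqrt\lambda)\sqrt x$. The whole right side then has absolute value at most $\|v\|^2/2+C(\iota+x)$. It remains to bound $\langle\xi^+,\xi^-\rangle$.

In regime (b), let $\mathcal E$ be the whole sample space. Apply (F3) to $\xi^+$ and then condition on $\xi^+$. Except with probability $3e^{-x}$,

$$
|\langle\xi^+,\xi^-\rangle|\le C\sqrt{(d+x)x}\le Cf(x).
$$

In regime (a), we bound this term for all pairs at once. Let $\chi_i\in\mathbb R^{d+1}$ be the vector $(r_i,\phi(s_i^+,\pi(s_i^+)))$ minus its mean, so that $\zeta_i=\langle\chi_i,(1,\theta')\rangle$. Since $F=1$, the norm $\|\chi_i\|$ has sub-Gaussian tails with a numerical parameter. With $E_\pm=\sum_{I^\pm}y_i\chi_i^\top$, we have

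$$
|\langle\xi^+,\xi^-\rangle|\le2\|E_+^\top E_-\|_{\mathrm F}\qquad\text{whenever }\|\theta'\|\le1 .
$$

Since $\sum_{I^+}\|y_i\|^2\le4d$, (F2) gives $\|E_+\|_{\mathrm F}^2\le Cd\iota$ except with probability $\delta'/2$. Given $E_+$, the matrix $E_+^\top E_-=\sum_{I^-}(E_+^\top y_i)\chi_i^\top$ is a sum of independent centered terms, and $\sum_{I^-}\|E_+^\top y_i\|^2\le4\|E_+\|_{\mathrm F}^2$. A second use of (F2) shows that

$$
\mathcal E=\{\|E_+^\top E_-\|_{\mathrm F}\le C\iota\sqrt d\}
$$

has probability at least $1-\delta'$. This proves (2). ∎

### A.2 The critic

Let $b^\star\in\mathcal B$ be the net point approximating $(B_1,\dots,B_H)$. Write $u_m(\pi)=\sum_h\mathbb E_\pi\|\phi(s_h,a_h)\|_{\Sigma_{h,m}^{-1}}$.

**Lemma 2.** *Run the critic on $(m,\mu,\ell)$, where $\mu$ is independent of the outcomes of task $m$. With probability at least $1-3H\delta'$, both of the following hold.*

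1. *$J_\ell(b^\star)\le V_m^{\pi^\ell}+\eta$.*
2. *Let $\nu$ be any distribution with $\mathrm{KL}(\nu\|\mu)\le\ell$ on whose support $J_\ell$ is finite. Then, for every policy $\pi$,*

$$
\mathbb E_\nu J_\ell\ge V_m^\pi-\beta_\ell\,u_m(\pi),\qquad \beta_\ell=C\iota\sqrt{f(k+\ell/\iota)} .
$$

*Proof.* At stage $h$, condition on $\mu$ and on the later-stage data of task $m$. This fixes $\pi^\ell_{h+1},\dots,\pi^\ell_H$, so Lemma 1 applies. We spend failure probability $\delta'$ on $\mathcal E$ and $\delta'$ on each of the next two steps.

*Step 1: the true parameters pass.* By Assumption 3, a fixed rounding rule gives $\tilde\theta_h\in\mathcal N_h(b^\star)$ with $|\langle\phi,\tilde\theta_h\rangle-Q_{h,m}^{\pi^\ell}|\le\eta$. Put $\tilde\theta_{H+1}=0$. The pair $(\tilde\theta_h,\tilde\theta_{h+1})$ depends only on the policies after stage $h$, so it is fixed by the conditioning.

By the Bellman equation, its residual satisfies $|\langle\phi,\Delta\rangle|\le2\eta$ everywhere. Therefore $\|\Delta\|_\Lambda^2\le4n\eta^2+169\lambda\le C\iota$. Inequality (2) with $x=\log(7/\delta')$ gives $Z\le t_0$ when $C_1$ is large enough. Backward induction yields $\tilde\theta_h\in\mathcal C_h(b^\star)$ for all $h$, which proves part 1.

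*Step 2: accepted residuals are small on average.* Let $X_h(b)$ be the smallest $x\ge1$ for which (2) holds on all of $\mathcal N_h(b)\times\mathcal N_{h+1}(b)$. A union bound gives

$$
\Pr(\mathcal E,\ X_h(b)>x)\le7|\mathcal W|^2e^{-x}.
$$

Integrating this tail from $x=\log(7|\mathcal W|^2)$ gives $\mathbb E[\mathbf 1_{\mathcal E}e^{X_h(b)/2}]\le6|\mathcal W|$. By Markov's inequality, $\mathbb E_{b\sim\mu}e^{X_h(b)/2}\le6|\mathcal W|/\delta'$ holds on $\mathcal E$ except with probability $\delta'$. By (F4), simultaneously for all $\nu$ in the KL ball,

$$
\mathbb E_\nu X_h\le2\ell+Ck\iota .
$$

By (2), every candidate pair for $b$ with $Z\le t_0$ satisfies

$$
\|\Delta\|_\Lambda\le e_h(b):=\big(2t_0+2C_0\iota f(X_h(b))\big)^{1/2}.
$$

The right side is increasing and concave in $X_h(b)$, so Jensen's inequality gives $\mathbb E_\nu e_h\le\beta_\ell$.

*Step 3: comparison with any policy.* Call $\nu$ admissible at stage $h$ if it lies in the KL ball and $\mathcal C_h(b)\neq\emptyset$ on its support. Admissibility at $h$ implies admissibility at $h+1$. Under the hypothesis of part 2, every $\underline Q_h$ is therefore finite. Put $\underline V_h=\max_a\underline Q_h(\cdot,a)$ and $\underline V_{H+1}=0$.

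Fix $(s,a)$ and $b$ with $\mathcal C_h(b)\ne\emptyset$. Take $\theta$ attaining $Q_h^b(s,a)$, and a parameter $\theta'\in\mathcal C_{h+1}(b)$ with which it passed the test. The definition of $\Delta$ and the inequality $\Lambda\succeq\Sigma_{h,m}$ give

$$
Q_h^b(s,a)\ge r_{h,m}(s,a)+\mathbb E_{s'\mid s,a}\,Q_{h+1}^b(s',\pi^\ell_{h+1}(s'))-e_h(b)\,\|\phi(s,a)\|_{\Sigma_{h,m}^{-1}} .
$$

Average over an admissible $\nu$ and use $\mathbb E_\nu Q^b_{h+1}(s',\pi^\ell_{h+1}(s'))\ge\underline V_{h+1}(s')$. Minimizing over $\nu$ then gives

$$
\underline Q_h(s,a)\ge r_{h,m}(s,a)+\mathbb E_{s'\mid s,a}\,\underline V_{h+1}(s')-\beta_\ell\|\phi(s,a)\|_{\Sigma_{h,m}^{-1}} .
$$

Since $\underline V_h(s)\ge\underline Q_h(s,a)$, summing along a trajectory of $\pi$ yields $\underline V_1(s_{1,m})\ge V_m^\pi-\beta_\ell u_m(\pi)$. Finally, $\mathbb E_\nu J_\ell\ge\underline V_1(s_{1,m})$ by the definition of $\underline Q_1$. ∎

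### A.3 The actor

In every run, $\mu_m$ depends only on earlier tasks. By a union bound, Lemma 2 holds for all calls with probability at least $1-\delta$. The rest of the argument is deterministic on this event.

**Every certificate is valid.** By part 1 of Lemma 2, $b^\star$ belongs to every $G_m$. Hence

$$
1\ge\mu_{M+1}(b^\star)=\frac{\exp(-\tau\sum_m\bar J_m(b^\star))}{|\mathcal B|\prod_mY_m}.
$$

Taking logarithms and using part 1 again, we find that every run satisfies

$$
\sum_mV_m^{\hat\pi_m}\ge\sum_m\bar J_m(b^\star)-M\eta\ge\Gamma_\tau-M\eta. \tag{3}
$$

**Some certificate is large.** Fix comparators $\boldsymbol\pi$ and write $u_m=u_m(\pi_m)$. By (F4) and the minimax theorem,

$$
-\frac{\log Y_m}{\tau}=\max_q\min_\nu\Big\{\sum_\ell q_\ell\mathbb E_\nu J_\ell+\frac{\mathrm{KL}(\nu\|\mu_m)}\tau\Big\}=\min_\nu\max_\ell\Big\{\mathbb E_\nu J_\ell+\frac{\mathrm{KL}(\nu\|\mu_m)}\tau\Big\},
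$$

where $\nu$ ranges over distributions on $G_m$. The exchange is valid because the objective is continuous, linear in $q$ and convex in $\nu$, on a product of simplices.

Finite scores lie in $[-2,2]$, so $\mu_m(b)\ge e^{-4M\tau}/|\mathcal B|$ on its support. For any such $\nu$, put $R=\mathrm{KL}(\nu\|\mu_m)$. There is then a level with $R\le\ell\le2R+1$. For this level, the properties of $f$ give

$$
\beta_\ell\le\beta\big(1+\sqrt{R/(\iota\kappa)}\big),\qquad \beta=C\iota\sqrt{f(\kappa)} .
$$

Apply part 2 of Lemma 2 and minimize over $R\ge0$ to obtain

$$
-\frac{\log Y_m}\tau\ge V_m^{\pi_m}-\beta u_m-\frac{\tau\beta^2u_m^2}{4\iota\kappa}.
$$

Let $\bar u=(M^{-1}\sum_mu_m^2)^{1/2}$. Summing over tasks gives

$$
\sum_mV_m^{\pi_m}-\Gamma_\tau\le M\beta\bar u+\frac{\tau M\beta^2\bar u^2}{4\iota\kappa}+\frac{CM\kappa\iota}{\tau}. \tag{4}
$$

Assumption 2 with $V\equiv1$ implies $\|\phi\|_2\ge1/4$. Thus $\eta\le\|\phi\|_{\Sigma_{h,m}^{-1}}\le F$, and so $\eta\le\bar u\le HF$. The grid therefore contains $\tau=\kappa/(u'\sqrt{f(\kappa)})$ for some $u'\in[\bar u,2\bar u]$. At this temperature, (4) is at most $C\iota\sqrt{f(\kappa)}\,M\bar u$.

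The selected run has at least this certificate. By (3) and $\eta\le\bar u$, its gap obeys the same bound with a larger constant. Minkowski's inequality gives $M\bar u\le\sqrt M\,U(\boldsymbol\pi)$, so

$$
\mathrm{Gap}(\boldsymbol\pi)\le C\iota\sqrt{Mf(\kappa)}\;U(\boldsymbol\pi).
$$

The definition of $\kappa$ entered these estimates through $\kappa\ge k$ and $\log|\mathcal B|\le CM\kappa\iota$. When the representation is known, both hold with $\kappa=k$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Features and data

Choose integers $K,D\ge1$ with $1+K(D+3)\le d$. Give each state-action pair $K$ blocks of coordinates $(y_i,z_i,o_i,x_i)\in\mathbb R^3\times\mathbb R^D$, and set

$$
\phi=\tfrac12\big(1,\ \sqrt K\,(y_i,z_i,o_i,x_i)_{i\le K}\big),
$$

padded with zeros. Let $\mathcal X=\{\pm D^{-1/2}\}^D$. The states are listed below, and unspecified blocks are zero.

* At the **starting state**, an action makes a separate choice for each block. The block is either *safe*, meaning zero, or *risky*, meaning $K^{-1}(1,0,0,x)$ for some $x\in\mathcal X$.
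* At a **logging state**, the *null* action has all blocks zero. The action *base* $i$ has block $i$ equal to $(1,0,0,0)$. The action *probe* $(i,\pm j)$ has block $i$ equal to $(0,1,0,\pm e_j)$.
* At a **neutral state**, all blocks are zero for every action.
* At the **hidden state** $i$, for $i\le K$, block $i$ equals $(0,0,1,0)$ for every action.

Duplicate actions to make the action sets equal. We have $\|\phi\|^2\le(1+2K)/4\le K$. Thus $K=1$ is allowed in case (a), and every $K$ is allowed in case (b). A linear function of the blocks with coefficient vectors $a_1,\dots,a_K$ has a parameter of norm at most $2\max_i\|a_i\|$.

The distribution $p$ gives mass $1/3$ each to the null action, the bases and the probes, uniformly within each type. Rewards take values $\pm1$ and are independent of the next state given the pair. All second-stage transitions go to the neutral state.

Let $\mathcal G$ be the event that every support point of $p$ appears at least half its expected number of times in every data set. Chernoff's bound gives $\Pr(\mathcal G^c)\le4Md\,e^{-n/(48d)}\le1/50$. If support features $\phi_j$ appear $n_j$ times, Cauchy–Schwarz gives

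$$
\Big\|\sum_jc_j\phi_j\Big\|_{\Sigma^{-1}}^2\le\sum_jc_j^2/n_j . \tag{5}
$$

On $\mathcal G$, every leverage is therefore at most $12d/n\le1/\lambda$.

A starting action that is risky on a set $S$ of blocks, with directions $x^{(i)}$, has feature

$$
\Big(1-\frac{|S|}K\Big)\phi_{\rm null}+\frac1K\sum_{i\in S}\phi_{{\rm base}\ i}+\sum_{i\in S}\sum_j\frac{x^{(i)}_j}{2K}\big(\phi_{i,+j}-\phi_{i,-j}\big).
$$

By (5), its squared $\Sigma^{-1}$-norm on $\mathcal G$ is at most $(6+6+6D)/n$. For the neutral state the bound is $6/n$. Hence policies that always move to the neutral state satisfy

$$
U(\boldsymbol\pi)\le7\sqrt{MD/n}\qquad\text{on }\mathcal G. \tag{6}
$$

In both families below, the tasks are divided into $\lceil M/g\rceil$ groups of size at most $g$. We use the following elementary observation twice. If $X\in[0,1]$ has mean at least $3/8$ under a prior on the tasks, then $\Pr(X\ge1/4)\ge1/6$. Consequently, for some fixed choice of tasks,

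$$
\Pr(\{X\ge1/4\}\cap\mathcal G)\ge1/6-1/50>1/7. \tag{7}
$$

### B.2 The cost of unshared dynamics

Draw $\gamma_{m,i}$ uniformly from $\{\pm1/10\}$, shared within each group and otherwise independent. Independently, draw $\sigma_{m,i}$ uniformly from $\mathcal X$ for every task and block. Put

$$
\varepsilon^2=\frac{KD^{3/2}}{4n\sqrt g}\le\frac14 .
$$

Suppressing $m$, define

$$
\mathbb P_1(\text{hidden }i\mid s,a)=\varepsilon y_i+\tfrac12z_i-\varepsilon\langle x_i,\sigma_i\rangle,\qquad
r_1=\varepsilon\sum_i\gamma_i\langle x_i,\sigma_i\rangle,\qquad r_2=\sum_i\gamma_io_i .
$$

The displayed probabilities are nonnegative and sum to at most $\max(2\varepsilon,\frac12+\varepsilon)\le1$. The remaining mass goes to the neutral state.

For $|V|\le1$, the function $\mathbb P_1V$ has constant term of size at most one and block coefficients of norm at most $2\sqrt{2\varepsilon^2+1/4}\le\sqrt3$. Its parameter has squared norm at most $4+12$. The reward parameters have norm at most $1/5$, so Assumption 2 holds.

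The task-specific directions $\sigma_i$ cancel from the values. For every policy,

$$
Q_1^\pi=\sum_i\gamma_i\big(\varepsilon y_i+\tfrac12z_i\big),\qquad Q_2^\pi=\sum_i\gamma_io_i .
$$

These functions are bounded by one. Their parameters have norm at most $1/5$ and are fixed linear images of $\gamma_m$. Assumption 3 therefore holds whenever $k\ge\min(K,\lceil M/g\rceil)$. If $k\ge K$, the matrices $B_h$ can be fixed in advance and given to the learner.

**A well covered optimal policy.** Choose block $i$ safe if $\gamma_i<0$, and risky with direction $\sigma_i$ if $\gamma_i>0$. This policy is optimal. It never reaches a hidden state, so (6) applies to it.

**The signs cannot be learned.** Fix a group and a block $i$, and condition on all parameters belonging to other groups or blocks. Only the first-stage probes of this block in this group carry information about its sign.

Let $P_0$ be the reference law in which these probes have independent uniform rewards $r\in\{\pm1\}$ and transition signs $v\in\{\pm1\}$, where $v=1$ means hidden state $i$. Relative to $P_0$, the probe $(i,\pm j)$ has likelihood ratio

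$$
(1\pm r\gamma\varepsilon\sigma_j)(1\mp2v\varepsilon\sigma_j).
$$

For two directions $\sigma,\sigma'$ and the same $\gamma$, the expected product of the likelihood ratios of one sample from $p$ is

$$
1+\frac1{3K}\Big[\frac{(4+\gamma^2)\varepsilon^2\langle\sigma,\sigma'\rangle}{D}+\frac{4\gamma^2\varepsilon^4}{D^2}\Big].
$$

For independent uniform $\sigma,\sigma'$, we have $\mathbb Ee^{t\langle\sigma,\sigma'\rangle}\le e^{t^2/(2D)}$. The likelihood ratio of one task, averaged over its direction, therefore has second moment at most

$$
\mathbb E\exp\Big(\frac{4.01}{12}\sqrt{\frac Dg}\,\langle\sigma,\sigma'\rangle+\frac{KD}{1200\,ng}\Big)\le e^{0.06/g}.
$$

The directions are independent across tasks. So the laws $P_\pm$ of the data under the two signs satisfy $\chi^2(P_\pm\|P_0)\le e^{0.06}-1<1/16$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the triangle inequality gives $\mathrm{TV}(P_+,P_-)\le1/4$.

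Every learner thus makes the wrong safe-or-risky choice with probability at least $3/8$ in each task and block. Each wrong choice costs $\varepsilon/(10K)$. Apply (7) to $X=10\,\mathrm{Gap}/(M\varepsilon)$ and use (6). For some tasks, with probability at least $1/7$, the event $\mathcal G$ holds and

$$
\frac{\mathrm{Gap}(\boldsymbol\pi^\star)}{U(\boldsymbol\pi^\star)}\ge\frac{M\varepsilon/40}{7\sqrt{MD/n}}=\frac{\sqrt M}{560}\Big(\frac{K^2D}{g}\Big)^{1/4}. \tag{8}
$$

### B.3 The cost of the parameters

This part is a standard Assouad argument. Take $K=1$. Send every transition to the neutral state, and set $r_2=0$ and $r_1=\varepsilon\langle x_1,\sigma\rangle$. Here $\sigma\in\mathcal X$ is uniform, shared within groups and independent across groups, and $\varepsilon^2=D^2/(8gn)\le1/4$. Assumptions 2 and 3 hold whenever $k\ge\min(D,\lceil M/g\rceil)$. If $k\ge D$, the representation can be fixed in advance.

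Flipping one coordinate of $\sigma$ affects an expected number of at most $gn/(3D)$ samples. Each contributes KL divergence at most $3\varepsilon^2/D$. The total is at most $1/8$, so Pinsker's inequality bounds the total variation by $1/4$.

Let $\bar x$ be the mean direction chosen by the learner in a task, counting the safe action as zero. Since $|\bar x_j|\le D^{-1/2}$, we get $\mathbb E[\bar x_j\sigma_j]\le1/(4D)$. The task's gap is $\varepsilon(1-\langle\bar x,\sigma\rangle)\in[0,2\varepsilon]$, and its mean is at least $3\varepsilon/4$. Apply (7) to $X=\mathrm{Gap}/(2M\varepsilon)$ and use (6). For some tasks, with probability at least $1/7$, the event $\mathcal G$ holds and

$$
\mathrm{Gap}(\boldsymbol\pi^\star)/U(\boldsymbol\pi^\star)\ge c\sqrt{MD/g}. \tag{9}
$$

### B.4 Choice of parameters

Let $K_0=\lfloor(d-1)/4\rfloor\ge d/8$. In (8), for $K\le K_0$, take $D=\lfloor(d-1)/K\rfloor-3$, so that $KD\ge d/6$. When $k\le M$, we also have $\lceil M/k\rceil\le2M/k$. Each of the following choices has rank at most $k$.

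| Bound | Parameters | Lower bound on $(\mathrm{Gap}/U)^2$, up to a constant | Allowed in case | $B_h$ may be known |
|---|---|---|---|---|
| (9) | $D=\min(k,d-4)$, $g=1$ | $Mk$ | (a), (b) | yes |
| (9) | $D=d-4$, $g=\lceil M/k\rceil$ | $kd$ | (a), (b) | no |
| (8) | $K=1$, $g=1$ | $M\sqrt d$ | (a), (b) | yes |
| (8) | $K=\min(k,K_0)$, $g=1$ | $M\sqrt{dk}$ | (b) | yes |
| (8) | $K=K_0$, $g=\lceil M/k\rceil$ | $d\sqrt{Mk}$ | (b) | no |

The largest of the first three rows proves case (a), and the larger of the last two proves case (b). The rows with $g=1$ do not use $k\le M$, and they prove the statements for a known representation. ∎

**The assumptions of Shi and Wu.** The third row has rank one and uses a single sampling distribution for all stages and tasks. It also has zero closedness error, with parameter balls of radius $1$ at stage one and $1/5$ at stage two. Indeed, $r_2$ has a parameter of norm $1/5$, and every Bellman update of the second ball has a parameter of norm at most $1/10+4/5$.

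Their sufficient condition for closedness further asks that each $\psi(s)$ be nonnegative with unit $\ell_1$ norm. For $n\ge d^3$, our vectors satisfy $\|\psi(s)\|_1\le5$. Replace $\phi$ by $5(\phi,-\phi,0)$. Replace $\psi(s)$ by its positive and negative parts divided by five, and put the remaining mass in the last coordinate. This meets their condition while changing the dimension and the feature norm only by constant factors. The MDPs and inequality (5) are unchanged, so (8) still holds.
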